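# Near-Optimal Residual Bounds for Strong Duality in Rotation Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Eriksson, Olsson, Kahl and Chin showed that a stationary point of chordal rotation averaging is globally optimal, with no duality gap, if its angular residuals lie below a spectral threshold. We give a new threshold that is never smaller and is optimal up to a factor $O(\log n)$ on *every* camera graph with $n$ vertices. It is computed from the graph alone by a semidefinite program. It is exact for cycles, and for sequentially matched images it stays above $18.4^\circ$ while the spectral threshold tends to zero. For complete graphs we raise the guarantee from $42.9^\circ$ to $\arctan(4/\pi)\approx 51.85^\circ$ and prove that this constant is sharp.

## 1 Introduction

Estimating camera orientations from noisy relative rotations is a standard early step in structure from motion and robotic mapping. The least-squares problem is non-convex, so a local solver may stop at the wrong stationary point. Lagrangian duality can often certify that it has not. We ask how large the residuals may become before this is no longer guaranteed.

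Eriksson *et al.* [1, Theorem 4.1] proved that it suffices for every angular residual to be at most
$$
\alpha_{\max}=2\arcsin\left(\sqrt{\frac14+\frac{\lambda_2}{2d_{\max}}}-\frac12\right),\tag{1}
$$
where $\lambda_2$ is the Fiedler value of the camera graph and $d_{\max}$ is its largest degree. They also noted that (1) can be very conservative, and they treated cycles by a separate argument.

Our starting point is that the skew-symmetric parts of the residuals at a stationary point form a circulation on the graph. We measure the largest effect such a circulation can have on the dual certificate. This gives a threshold which no other residual bound can exceed by more than a logarithmic factor.

**Related work.** The closest work is [1], with its journal version [2]. The bound (1) is the guarantee quoted by later solvers [3], and we know of no stronger residual bound for general graphs. Stationary points on cycles are described in [4], local convexity is studied in [5], and instances with a duality gap appear in [6].

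Another line of work places the hypothesis on the measurement noise. Rosen *et al.* [7] prove that a noise threshold exists, and quantitative results for complete graphs are given in [8, 9]. For general graphs, McRae and Boumal [10] prove tightness when the noise matrix has operator norm below $\lambda_2/(2\sqrt{15n})$. Ding *et al.* [11] give spectral noise conditions for planar pose graphs. Like [1], we work with residuals, which can be observed.

Several of our tools come from elsewhere. Bounding an antisymmetric form by a Dirichlet form is known in probability as a sector condition [12]. Our multiscale argument borrows partitions of unity from Lipschitz extension [13], telescoping volume ratios from [14], and exponential weights from [15]. The spherical inequality used for complete graphs is a known consequence of Schoenberg's theory [16]. All estimates that we need are proved below.

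Our contributions are the following.

- We give a polynomial-time computable residual bound that dominates (1).
- We prove that it is optimal up to a factor $O(\log n)$ on each individual graph.
- We find the sharp constant for complete graphs, and show that global optimality persists beyond the point where strong duality fails.

### 1.1 Notation and Conventions

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge3$ vertices, degrees $d_i$, degree matrix $D$ and Laplacian $L_G$. The second smallest eigenvalues of $L_G$ and of $D^{-1/2}L_GD^{-1/2}$ are $\lambda_2$ and $\mu$. Their variational characterizations give $\lambda_2/d_{\max}\le\mu\le\lambda_2/d_{\min}$ and $\mu\le 2$.

The sum $\sum_E$ counts each edge $(i,j)$ once, while $\sum_{i,j}$ runs over ordered pairs. For $x=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^p$, put
$$
\mathcal D(x)=\sum_E|x_i-x_j|^2 .
$$
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $[w]_\times$ for the cross-product matrix. The letter $C$ denotes an absolute constant that may change from line to line.

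## 2 Problem Statement

Given measurements $\tilde R_{ij}=\tilde R_{ji}^T\in \mathrm{SO}(3)$ on the edges, we minimize $\sum_E\|R_i\tilde R_{ij}-R_j\|_F^2$. Let $R=[R_1\ \cdots\ R_n]$, and let $\tilde R$ have blocks $\tilde R_{ij}$ on edges and zero blocks elsewhere. After subtracting the constant $6|E|$, the problem is
$$
(P)\qquad \min_{R\in \mathrm{SO}(3)^n}F(R),\qquad F(R)=-\operatorname{tr}(R\tilde RR^T).
$$
Its Lagrangian dual [1], over symmetric block-diagonal matrices $\Lambda$, is
$$
(D)\qquad \max_{\Lambda-\tilde R\succeq0}-\operatorname{tr}\Lambda .
$$
The *residuals* of a point $R^*$ are the rotation angles $\alpha_{ij}\in[0,\pi]$ of $\mathcal E_{ij}=R_i^*\tilde R_{ij}R_j^{*T}$. We call $R^*$ *certified* if it is a global minimizer and $(P)$ and $(D)$ have the same value.

The best possible residual bound is denoted by $\alpha^*(G)$. It is the supremum of all $\alpha\in[0,\pi]$ such that, for all measurements on $G$, every stationary point with residuals at most $\alpha$ is certified.

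## 3 Optimality Conditions

The two lemmas in this section are standard [1, 7, 8]. We put them in the form that we need.

### 3.1 Necessary Local Optimality Conditions

A point $R^*$ is stationary when $(\Lambda^*-\tilde R)R^{*T}=0$ for a symmetric block-diagonal $\Lambda^*$. This equation determines the blocks of $\Lambda^*$ through $R_i^*\Lambda_i^*R_i^{*T}=\sum_j\mathcal E_{ij}$, where $\mathcal E_{ij}=0$ off the edges.

Split $\mathcal E_{ij}=H_{ij}+K^*_{ij}$ into its symmetric and skew-symmetric parts. On every edge,
$$
\cos\alpha_{ij}\,I\preceq H_{ij}\preceq I,\qquad \|K^*_{ij}\|=\sin\alpha_{ij}.\tag{2}
$$
Symmetry of $\Lambda^*$ now reads as follows.

**Lemma 3.1.** *The point $R^*$ is stationary if and only if $\sum_jK^*_{ij}=0$ for all $i$.*

### 3.2 Sufficient Global Optimality Conditions

At a stationary point, let $D_{R^*}=\operatorname{diag}(R_1^*,\dots,R_n^*)$ and $S=D_{R^*}(\Lambda^*-\tilde R)D_{R^*}^T$. The matrix $S$ has diagonal blocks $\sum_jH_{ij}$ and off-diagonal blocks $-\mathcal E_{ij}$. It annihilates constant vectors $(c,\dots,c)$, and
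$$
x^TSx=\sum_E(x_i-x_j)^TH_{ij}(x_i-x_j)-2\sum_Ex_i^TK^*_{ij}x_j.\tag{3}
$$
If $R_i=Q_i^TR_i^*$ and $Q\in\mathbb R^{3n\times3}$ stacks the rotations $Q_i$, then
$$
F(R)-F(R^*)=\operatorname{tr}(Q^TSQ).\tag{4}
$$

**Lemma 3.2.** *A stationary point is certified if and only if $S\succeq0$.*

*Proof.* If $S\succeq0$, then $\Lambda^*$ is dual feasible and has value $F(R^*)$.

For the converse, note that $(D)$ attains its optimum at some $\Lambda$, because feasible matrices have positive semidefinite blocks. If $-\operatorname{tr}\Lambda=F(R^*)$, then $\operatorname{tr}(R^*(\Lambda-\tilde R)R^{*T})=0$. Hence $(\Lambda-\tilde R)R^{*T}=0$, so $\Lambda=\Lambda^*$ and $S\succeq 0$. ∎

## 4 Main Result

### 4.1 Strong Duality Theorem

A *$p$-circulation* is a symmetric $pn\times pn$ matrix $K$ whose $p\times p$ blocks are skew-symmetric, vanish off the edges, and satisfy $\sum_jK_{ij}=0$ for all $i$. In particular $K_{ji}=-K_{ij}$. We call $K$ a *unit* circulation if $\|K_{ij}\|\le1$ for all $i,j$.

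A circulation annihilates constant vectors. Therefore $x^TKx=2\sum_Ex_i^TK_{ij}x_j$ is unchanged by a common translation of the $x_i$.

Let $\kappa_p$ be the least constant such that
$$
|x^TKx|\le\kappa_p\,\mathcal D(x)
$$
for all $x$ and all unit $p$-circulations $K$. Padding with zeros shows that $\kappa_p$ is nondecreasing in $p$. Define
$$
\kappa(G)=\sup_p\kappa_p,\qquad \alpha_G=\operatorname{arccot}\kappa(G).
$$
Allowing every dimension $p$ is what makes this quantity computable. Section 5 expresses $\kappa(G)$ as the value of a semidefinite program of polynomial size.

**Theorem 4.1 (Strong Duality).** *For every connected camera graph $G$ the following hold.*

1. *If a stationary point of $(P)$ has all residuals at most $\alpha_G$, then it is globally optimal and strong duality holds.*
2. *We have $\alpha_G\ge\arcsin\sqrt{\mu/2}\ge\alpha_{\max}$. The second inequality is strict unless $G$ is a triangle.*
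3. *Some instance on $G$ has a stationary point with residuals at most $C\alpha_G\ln n$ that is not even a local minimizer.*

*In particular,*
$$
\alpha_G\le\alpha^*(G)\le C\,\alpha_G\ln n .
$$

Part 3 does not refer to $(D)$. It therefore also limits the residual bounds obtainable from any stronger relaxation.

**Example.** Suppose that each image in a sequence is matched to the next $w$ images, so that $(i,j)\in E$ when $0<|i-j|\le w$. For $n>2w$, the test vector $x_i=i$ gives $\lambda_2\le12\sum_{k\le w}k^2/(n^2-1)$. Hence $\alpha_{\max}=O(w^2/n^2)$, and even $\arcsin\sqrt{\mu/2}$ is $O(w/n)$. The new bound does not decay.

**Proposition 4.1.** *For this graph, if $w\ge2$ divides $n$, then $\alpha_G\ge\operatorname{arccot}3>18.4^\circ$.*

For comparison, (1) gives less than $0.014^\circ$ when $n=1000$ and $w=10$.

**Complete graphs.** Here (1) decreases to $42.9^\circ$ as $n$ grows. Working directly with $\kappa_3$ gives the best constant that is independent of $n$.

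**Theorem 4.2.** *Let $G$ be complete.*

1. *Every stationary point with residuals at most $\arctan(4/\pi)\approx51.85^\circ$ is certified.*
2. *Every stationary point with residuals at most $\arctan\sqrt2\approx54.74^\circ$ is globally optimal.*
3. *For each $\alpha>\arctan(4/\pi)$ and all sufficiently large $n$, some instance has a positive duality gap and a global minimizer with residuals at most $\alpha$.*

Proposition 4.1 and Theorem 4.2 are proved in the supplementary material.

**Cycle graphs.** For a cycle, $\mu=2\sin^2(\pi/n)$, so $\alpha_G\ge\pi/n$. The separate cycle result [1, Theorem 4.2] is thus a special case of Theorem 4.1.

The bound is exact. Let all measurements around the cycle equal one rotation by an angle $\alpha\in(\pi/n,2\pi/n)$. Then $R_i^*=I$ is stationary with residuals $\alpha$. Rotating camera $i$ by $2\pi i/n$ about the same axis gives the smaller residuals $2\pi/n-\alpha$. Hence $\alpha_G=\alpha^*(G)=\pi/n$.

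### 4.2 Proof of Theorem 4.1

We first show that $\kappa_3$ determines $\alpha^*(G)$ up to a constant factor. The main work is then to compare $\kappa(G)$ with $\kappa_2\le\kappa_3$.

**Lemma 4.1.** *A stationary point with residuals at most $\operatorname{arccot}\kappa_3$ is certified.*

*Proof.* Put $\alpha=\operatorname{arccot}\kappa_3\in(0,\pi/2]$. By Lemma 3.1 and (2), $K^*/\sin\alpha$ is a unit circulation. Then (3) gives $x^TSx\ge(\cos\alpha-\kappa_3\sin\alpha)\mathcal D(x)=0$. ∎

Since $\kappa_3\le\kappa(G)$, part 1 follows.

**Lemma 4.2.** $\kappa(G)\le\sqrt{2/\mu-1}$.

*Proof.* Translate $x$ so that $\sum_id_ix_i=0$. Then $\mu\sum_id_i|x_i|^2\le\mathcal D(x)$, and so
$$
\sum_E|x_i+x_j|^2=2\sum_id_i|x_i|^2-\mathcal D(x)\le(2/\mu-1)\mathcal D(x).
$$
By skew-symmetry,
$$
2x_i^TK_{ij}x_j=(x_i+x_j)^TK_{ij}(x_j-x_i).\tag{5}
$$
Sum over the edges and apply the Cauchy–Schwarz inequality. ∎

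This gives $\sin^2\alpha_G\ge\mu/2$. Now let $s=\sin(\alpha_{\max}/2)$. By (1), $s(1+s)=\lambda_2/(2d_{\max})\le\mu/2\le1$. Hence $\alpha_{\max}<\pi/2$ and
$$
\sin^2\alpha_{\max}=4s(1-s)\cdot s(1+s)\le\mu/2 .
$$
Equality requires $s=1/2$, that is, $\lambda_2=\frac32d_{\max}$. Since $\lambda_2\le\sum_id_i/(n-1)$, this forces $G$ to be a triangle. Part 2 is proved.

For part 3 we turn circulations into problem instances. Given a unit 3-circulation $K$ and $\alpha\in[0,\pi/2]$, set
$$
\tilde R_{ij}=(I+\sin^2\!\alpha\,K_{ij}^2)^{1/2}+\sin\alpha\,K_{ij},\qquad R_i^*=I.\tag{6}
$$
Each $\tilde R_{ij}$ is a rotation by the angle $\arcsin(\|K_{ij}\|\sin\alpha)\le\alpha$. By Lemma 3.1, $R^*$ is stationary.

**Lemma 4.3.** *Some instance on $G$ has a stationary point with residuals at most $4\pi/(1+\kappa_3)$ that is not a local minimizer.*

*Proof.* If $\kappa_3<3$, let every measurement be the same half-turn and take $R_i^*=I$. This point is stationary with residuals $\pi$. Turning $R_1$ slightly about the axis of the half-turn lowers the cost.

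If $\kappa_3\ge3$, choose a unit 3-circulation $K$ and a vector $w$ with $\mathcal D(w)=1$ and $w^TKw=\kappa_3$. Use (6) with $\sin\alpha=3/\kappa_3$, so that $\alpha\le3\pi/(2\kappa_3)\le2\pi/(1+\kappa_3)$.

Let $W$ stack the matrices $W_i=[w_i]_\times$. From $W_jW_i^T=(w_i^Tw_j)I-w_iw_j^T$ we get $\operatorname{tr}(W_i^TK_{ij}W_j)=w_i^TK_{ij}w_j$. Applying (2) and (3) to the columns of $W$ gives
$$
\operatorname{tr}(W^TSW)\le2\mathcal D(w)-\sin\alpha\,w^TKw=-1 .
$$
Take $Q_i=\exp(tW_i)$ in (4). Since $S$ annihilates constants, $F(R)-F(R^*)\le-t^2+O(t^3)$. ∎

It remains to compare dimensions. The first step is a localized estimate, in which the variation of each of two functions is weighted by the size of the other.

**Lemma 4.4.** *Let $K$ be a unit $p$-circulation, $u,v\in(0,\infty)^n$ and $a,b\in\mathbb R^p$. Then*
$$
|(u\otimes a)^TK(v\otimes b)|\le2(1+\kappa_2)\,|a|\,|b|\sum_E\Theta_{ij}(u,v),
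$$
*where*
$$
\Theta_{ij}(u,v)=(u_i+u_j)(\sqrt{v_i}-\sqrt{v_j})^2+(v_i+v_j)(\sqrt{u_i}-\sqrt{u_j})^2 .
$$

*Proof.* Assume $|a|=|b|=1$ and put $k_{ij}=a^TK_{ij}b$. We must bound $\sum_Ek_{ij}(u_iv_j-u_jv_i)$.

The blocks $k_{ij}\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ form a unit 2-circulation. Identifying $\mathbb R^2$ with $\mathbb C$, we have
$$
\Big|2\sum_Ek_{ij}\operatorname{Im}(\bar z_iz_j)\Big|\le\kappa_2\sum_E|z_i-z_j|^2\qquad\text{for all }z\in\mathbb C^n.\tag{7}
$$
Let $f_i=\sqrt{u_i}$ and $g_i=\sqrt{v_i}$. The spiral $h(t)=te^{\mathrm i\ln t}$ is $\sqrt2$-Lipschitz on $(0,\infty)$. We choose $z_i=\overline{h(f_i)}\,h(g_i)$.

Fix an edge and put $s=f_ig_j$, $t=f_jg_i$ and $\theta=\ln(s/t)$. Then
$$
u_iv_j-u_jv_i=2st\sinh\theta,\qquad \operatorname{Im}(\bar z_iz_j)=st\sin\theta .
$$
For $\theta\ge0$ we have $0\le\cosh\theta-\cos\theta\le2\sinh\theta$. Integration and symmetry give $|\sinh\theta-\sin\theta|\le2(\cosh\theta-1)$ for all $\theta$. Therefore
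$$
|u_iv_j-u_jv_i-2\operatorname{Im}(\bar z_iz_j)|\le2(s-t)^2.\tag{8}
$$
Let $\tau=\frac12(f_i+f_j)|g_i-g_j|+\frac12(g_i+g_j)|f_i-f_j|$, and note that $\tau^2\le\Theta_{ij}(u,v)$. The identity
$$
AB-A'B'=\tfrac12(A+A')(B-B')+\tfrac12(A-A')(B+B')
$$
gives $|s-t|\le\tau$ and $|z_i-z_j|\le\sqrt2\,\tau$. Inserting these bounds in (7) and (8) proves the lemma. ∎

Next we smooth a configuration $x_1,\dots,x_n\in\mathbb R^p$ at a scale $\sigma>0$. Define
$$
m_\sigma(y)=\frac{\sum_lx_l\,e^{-|y-x_l|^2/(4\sigma^2)}}{\sum_le^{-|y-x_l|^2/(4\sigma^2)}},\qquad
Z_i(\sigma)=\sum_le^{-|x_i-x_l|^2/(4\sigma^2)},\qquad
\ell_i(\sigma)=\ln\frac{Z_i(2\sigma)}{Z_i(\sigma)} .
$$
The function $Z_i$ is nondecreasing and takes values in $[1,n]$. Hence
$$
\ell_i(\sigma)\ge0,\qquad\sum_{k\in\mathbb Z}\ell_i(2^k)\le\ln n.\tag{9}
$$

**Lemma 4.5.** *If $\xi$ is a standard Gaussian vector in $\mathbb R^p$, then*
$$
\big(\mathbb E\,|m_\sigma(x_i+\sigma\xi)-x_i|^4\big)^{1/2}\le32\sigma^2\big(1+\ell_i(\sigma)\big).
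$$

*Proof.* Translate and scale so that $x_i=0$ and $\sigma=1$. Write $Z=Z_i(1)$, $\ell=\ell_i(1)$ and $m=m_1(\xi)$. The weights defining $m$ are proportional to $e^{\xi^Tx_l/2-|x_l|^2/4}$.

Let $\bar x=Z^{-1}\sum_lx_le^{-|x_l|^2/4}$. Two applications of Jensen's inequality give
$$
e^{3|\bar x|^2/16}\le Z^{-1}\sum_le^{-|x_l|^2/16}=e^\ell,\qquad
\sum_le^{\xi^Tx_l/2-|x_l|^2/4}\ge Ze^{\xi^T\bar x/2}.
$$
A third application, with the weights defining $m$, gives
$$
e^{|m|^2/16}\le\frac{U}{Ze^{\xi^T\bar x/2}},\qquad U=\sum_le^{\xi^Tx_l/2-3|x_l|^2/16}.
$$
Here $\mathbb EU=\sum_le^{-|x_l|^2/16}=Ze^\ell$. Consequently
$$
|m|^2/16\le\ell+\ln_+(U/\mathbb EU)+|\xi^T\bar x|/2 .
$$
By Markov's inequality, the middle term exceeds $t>0$ with probability at most $e^{-t}$, so its $L^2$ norm is at most $\sqrt2$. The last term has $L^2$ norm $|\bar x|/2\le2\sqrt{\ell/3}\le\ell+\frac13$. The right-hand side thus has $L^2$ norm at most $2\ell+2$. ∎

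**Lemma 4.6.** $\kappa(G)\le C(1+\kappa_2)\ln n$.

*Proof.* Let $K$ be a unit $p$-circulation, and normalize $x$ so that $\mathcal D(x)=1$ and $x_1=0$. Cauchy–Schwarz along a path gives $|x_i|\le\sqrt n$, and hence $|m_\sigma|\le\sqrt n$ everywhere. Put
$$
x_i^\sigma=\mathbb E\,m_\sigma(x_i+\sigma\xi),\qquad B(\sigma)=(x^\sigma)^TKx^\sigma,\qquad J=\lceil3\log_2n\rceil .
$$

*The extreme scales.* We use the bound $|y^TKy'|\le n^2\max_i|y_i|\max_j|y'_j|$.

For $\sigma=2^{-J}$, Lemma 4.5 and (9) give $|x_i^\sigma-x_i|\le n^{-3}\sqrt{32(1+\ln n)}$. Therefore
$$
|x^TKx-B(2^{-J})|=|(x-x^\sigma)^TK(x+x^\sigma)|\le12 .
$$
The densities of $x_i+\sigma\xi$ and $\sigma\xi$ are at $L^1$ distance at most $|x_i|/\sigma$. For $\sigma=2^J$ this gives $|x_i^\sigma-x_1^\sigma|\le n^{-2}$. By translation invariance, $|B(2^J)|\le1$.

*One scale.* Fix $\sigma$, and let $\xi'$ be an independent copy of $\xi$. Let $\phi_i(\omega)$ be the density of $(x_i+\sigma\xi,\ x_i+2\sigma\xi')$ at $\omega=(y,y')$, and write $\phi=(\phi_1,\dots,\phi_n)$. Set
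$$
a(\omega)=m_\sigma(y)-m_{2\sigma}(y'),\qquad b(\omega)=m_\sigma(y)+m_{2\sigma}(y').
$$
Then $x^\sigma-x^{2\sigma}=\int\phi\otimes a$ and $x^\sigma+x^{2\sigma}=\int\phi\otimes b$. Since $K$ is symmetric,
$$
B(\sigma)-B(2\sigma)=\iint\big(\phi(\omega)\otimes a(\omega)\big)^TK\big(\phi(\eta)\otimes(b(\eta)-b(\omega))\big)\,d\eta\,d\omega .
$$
Subtracting $b(\omega)$ changes nothing here, because $\int\phi(\eta)\,d\eta$ is the all-ones vector and $K$ annihilates constants. Lemma 4.4 now yields
$$
|B(\sigma)-B(2\sigma)|\le2(1+\kappa_2)\sum_EI_{ij},\tag{10}
$$
where
$$
I_{ij}=\iint|a(\omega)|\,|b(\eta)-b(\omega)|\,\Theta_{ij}\big(\phi(\omega),\phi(\eta)\big)\,d\eta\,d\omega .
$$

*One edge.* Fix $(i,j)\in E$ and put
$$
\delta=|x_i-x_j|,\qquad\varepsilon=\min(1,\delta/\sigma),\qquad\psi=\phi_i+\phi_j,\qquad\chi=(\sqrt{\phi_i}-\sqrt{\phi_j})^2,
$$
$$
r(\omega)=\min_{l\in\{i,j\}}\big(|m_\sigma(y)-x_l|+|m_{2\sigma}(y')-x_l|\big).
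$$
We have $|a|\le r$ and $|b-x_i-x_j|\le r+\delta$. Thus
$$
I_{ij}\le\iint r(\omega)\big(r(\omega)+r(\eta)+2\delta\big)\big(\psi(\omega)\chi(\eta)+\chi(\omega)\psi(\eta)\big)\,d\eta\,d\omega.\tag{11}
$$
Let
$$
\Gamma_{ij}(\sigma)=1+\ell_i(\sigma)+\ell_i(2\sigma)+\ell_j(\sigma)+\ell_j(2\sigma),\qquad\rho=\sigma\sqrt{\Gamma_{ij}(\sigma)} .
$$
Lemma 4.5 and Hölder's inequality give $\int r^k\psi\le C\rho^k$ for $0\le k\le4$.

We claim that $\int\chi^2/\psi\le C\varepsilon^4$. For $\delta\ge\sigma$ this follows from $\chi\le\psi$. For $\delta<\sigma$, use $\chi\le\frac14\psi\ln^2(\phi_i/\phi_j)$, which follows from $1-e^{-t}\le t$. Under either density, $\ln(\phi_i/\phi_j)$ is Gaussian with variance $\frac54\varepsilon^2$ and mean $\pm\frac58\varepsilon^2$. Its fourth moment is at most $C\varepsilon^4$, which proves the claim.

By Cauchy–Schwarz,
$$
\int r^k\chi\le\Big(\int r^{2k}\psi\Big)^{1/2}\Big(\int\chi^2/\psi\Big)^{1/2}\le C\rho^k\varepsilon^2,\qquad k=0,1,2 .
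$$
Expanding (11) and using $\varepsilon\sigma\le\delta$, $\varepsilon\le1$ and $\Gamma_{ij}\ge1$, we obtain
$$
I_{ij}\le C\varepsilon^2(\rho^2+\rho\delta)\le C\,\Gamma_{ij}(\sigma)\,|x_i-x_j|^2 .
$$

*Summation.* Sum (10) over $\sigma=2^{-J},2^{-J+1},\dots,2^{J-1}$. By (9), each edge has $\sum_\sigma\Gamma_{ij}(\sigma)\le2J+4\ln n$. Since $\mathcal D(x)=1$,
$$
|x^TKx|\le13+C(1+\kappa_2)(2J+4\ln n).
$$
No constant depends on $p$, so the lemma follows. ∎

Finally, $\alpha_G\ge\sin\alpha_G\ge1/(1+\kappa(G))$. Lemma 4.6 and $\kappa_2\le\kappa_3$ give
$$
\frac{4\pi}{1+\kappa_3}\le\frac{C\ln n}{1+\kappa(G)}\le C\alpha_G\ln n .
$$
Together with Lemma 4.3, this proves part 3 and completes the proof of Theorem 4.1.

## 5 Computing the Bound

Consider the following semidefinite program. Its variables are a symmetric $n\times n$ matrix $Y$ and an $n$-circulation $N$, and $e_1,\dots,e_n$ is the standard basis.
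$$
\begin{aligned}
\max\quad&2\sum_Ee_i^TN_{ij}e_j\\
\text{s.t.}\quad&\begin{bmatrix}Y&N_{ij}\\N_{ij}^T&Y\end{bmatrix}\succeq0\quad\text{for all }(i,j)\in E,\\
&\operatorname{tr}(L_GY)\le1,\qquad Y\mathbf 1=0 .
\end{aligned}\tag{12}
$$

**Lemma 5.1.** *The value of (12) is $\kappa(G)$.*

*Proof.* Let $K$ be a unit $p$-circulation, and let $\sum_ix_i=0$ and $\mathcal D(x)\le1$. With $X=[x_1\ \cdots\ x_n]$, the matrices $Y=X^TX$ and $N_{ij}=X^TK_{ij}X$ are feasible and have value $x^TKx$.

Conversely, let $(Y,N)$ be feasible. Put $X=Y^{1/2}$ and $K_{ij}=X^\dagger N_{ij}X^\dagger$, where $\dagger$ denotes the pseudoinverse. Then $K$ is an $n$-circulation. The block constraints give $\|K_{ij}\|\le1$ and $\ker Y\subseteq\ker N_{ij}$, so that $N_{ij}=XK_{ij}X$. The columns $x_i$ of $X$ satisfy $\mathcal D(x)\le1$, and the objective equals $x^TKx$. ∎

After restriction to $\mathbf 1^\perp$, the program has the strictly feasible point $Y=I/n^2$, $N=0$. Every feasible point satisfies $\operatorname{tr}Y\le1/\lambda_2\le n^2$. Standard methods therefore compute $\kappa(G)$ to any prescribed accuracy in polynomial time. The program has $O(|E|n^2)$ variables and does not involve the measurements. For large graphs, part 2 of Theorem 4.1 provides a cheap substitute.

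## 6 Conclusions

The largest residual that guarantees global optimality and strong duality is determined, up to a factor $O(\log n)$ on every graph, by one semidefinite program over circulations. The resulting bound contains both strong duality theorems of [1] and remains useful on long image sequences. For complete graphs, the sharp uniform constant is $\arctan(4/\pi)$.

We do not know whether the logarithm in Theorem 4.1 is necessary. We also do not claim that $\arctan\sqrt2$ is the best constant for global optimality alone.

## Supplementary Material

### Proof of Proposition 4.1

Divide the vertices into consecutive blocks of size $w$. Each block is a clique, and we call its edges *inner*. The remaining *outer* edges join consecutive blocks. Each vertex meets at most $2w$ edges, of which at most $w+1$ are outer. Split $\mathcal D(x)=\mathcal D_{\rm in}+\mathcal D_{\rm out}$ accordingly.

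Write $x=c+y$, where $c_i$ is the mean of $x$ over the block containing $i$. Then $\mathcal D_{\rm in}=w\sum_i|y_i|^2$.

Let $K$ be a unit $p$-circulation. Summing $\sum_jK_{ij}=0$ over the first $t$ blocks shows that the matrices $K_{ij}$ from block $t$ to block $t+1$ sum to zero. Hence $c^TKc=0$. The circulation condition also gives
$$
y^TKc=\sum_{\rm out}(y_i+y_j)^TK_{ij}(c_j-c_i).
$$
Substituting $c=x-y$ on the right and using (5), we find
$$
x^TKx=2\sum_{\rm in}y_i^TK_{ij}y_j-2\sum_{\rm out}y_i^TK_{ij}y_j+2\sum_{\rm out}(y_i+y_j)^TK_{ij}(x_j-x_i).
$$
The first two terms together have absolute value at most $\sum_id_i|y_i|^2\le2\mathcal D_{\rm in}$. Since $w\ge2$,
$$
\sum_{\rm out}|y_i+y_j|^2\le2(w+1)\sum_i|y_i|^2\le3\mathcal D_{\rm in}.
$$
The third term therefore has absolute value at most $2\sqrt{3\mathcal D_{\rm in}\mathcal D_{\rm out}}\le\mathcal D_{\rm in}+3\mathcal D_{\rm out}$. Thus $\kappa(G)\le3$. ∎

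### Proof of Theorem 4.2

We need one inequality for random rotations.

**Lemma S.1.** *Let $Q$ be a random element of $\mathrm{SO}(3)$, and put $Y=Q-\mathbb EQ$ and $v=\mathbb E\|Y\|_F^2$. If $Y'$ is an independent copy of $Y$ and $T=YY'^T$, then*
$$
\mathbb E\big(\|T\|_F^2-\operatorname{tr}T^2\big)\le v^2/2 .
$$

*Proof.* Both sides are unchanged when $Q$ is multiplied on the left or right by a fixed rotation. We may therefore assume that $M=\mathbb EQ=\operatorname{diag}(m_1,m_2,m_3)$. Define
$$
t_3=\tfrac12(1+m_3^2-m_1^2-m_2^2),\qquad c_3=m_3-m_1m_2,
$$
and define $t_1,t_2,c_1,c_2$ cyclically. After a cyclic relabelling, $t_3$ is the largest of the $t_k$.

For each of the four diagonal rotations $W$ we have $\operatorname{tr}(MW)\ge-1$. This gives $|m_1\pm m_2|\le1\pm m_3$, and so
$$
2(t_3\pm c_3)=(1\pm m_3)^2-(m_1\pm m_2)^2\ge0 .
$$
The same holds for the other indices, so $|c_k|\le t_k$ for all $k$.

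Since $\mathbb E\,Y^TY=I-M^2$ and $1-m_3^2=t_1+t_2$ (and cyclically),
$$
v=2\sum_kt_k,\qquad\mathbb E\|T\|_F^2=\sum_{k<l}(t_k+t_l)^2 .
$$
The cofactor map is quadratic and multiplicative, and it fixes rotations. In particular,
$$
\mathbb E\operatorname{cof}Y=M-\operatorname{cof}M=\operatorname{diag}(c_1,c_2,c_3).
$$
Let $\Sigma_{ab,cd}=\mathbb E\,Y_{ab}Y_{cd}$. From $\operatorname{tr}T^2=(\operatorname{tr}T)^2-2\operatorname{tr}\operatorname{cof}T$ we obtain
$$
\mathbb E\operatorname{tr}T^2=\|\Sigma\|_F^2-2(c_1^2+c_2^2+c_3^2).
$$
Now $c_3=\Sigma_{11,22}-\Sigma_{12,21}$. These two entries and their transposes contribute at least $c_3^2$ to $\|\Sigma\|_F^2$. Disjoint sets of off-diagonal entries contribute at least $c_1^2$ and $c_2^2$ in the same way. Since $\Sigma\succeq0$, the diagonal contributes at least
$$
\Sigma_{11,11}^2+\Sigma_{22,22}^2+\Sigma_{12,12}^2+\Sigma_{21,21}^2\ge2\Sigma_{11,22}^2+2\Sigma_{12,21}^2\ge c_3^2 .
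$$
Therefore $-\mathbb E\operatorname{tr}T^2\le c_1^2+c_2^2\le t_3(t_1+t_2)$. It follows that
$$
\mathbb E\big(\|T\|_F^2-\operatorname{tr}T^2\big)\le\sum_{k<l}(t_k+t_l)^2+t_3(t_1+t_2)\le2\Big(\sum_kt_k\Big)^2=v^2/2 .\qquad∎
$$

*Proof of part 1.* On the unit sphere in $\mathbb R^3$, consider the kernel
$$
q(u,u')=1-|u\times u'|=1-\sqrt{1-(u^Tu')^2}.
$$
It is a uniformly convergent power series in $u^Tu'$ with nonnegative coefficients, so it is positive semidefinite. For the uniform probability measure $\nu_0$ we have $\int q(u,u')\,d\nu_0(u')=1-\pi/4$ for every $u$. If $\nu$ is a measure of mass $m$, evaluating the kernel on $\nu-m\nu_0$ gives
$$
\iint|u\times u'|\,d\nu(u)\,d\nu(u')\le\frac\pi4m^2 .
$$
Translate $x$ so that $\sum_ix_i=0$, and let $\nu$ place mass $|x_i|$ at $x_i/|x_i|$ for each $x_i\ne0$. For any unit 3-circulation $K$,
$$
|x^TKx|\le\sum_{i,j}|x_i\times x_j|\le\frac\pi4\Big(\sum_i|x_i|\Big)^2\le\frac\pi4\,n\sum_i|x_i|^2=\frac\pi4\mathcal D(x).
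$$
Thus $\kappa_3\le\pi/4$, and Lemma 4.1 applies.

*Proof of part 2.* Let $\alpha=\arctan\sqrt2$ and take any rotations $Q_1,\dots,Q_n$ in (4). Put
$$
Y_i=Q_i-\frac1n\sum_lQ_l,\qquad v=\frac1n\sum_i\|Y_i\|_F^2,\qquad T_{ij}=Y_iY_j^T .
$$
We have $\|K_{ij}^*\|_F\le\sqrt2\sin\alpha$, and $K^*_{ij}$ pairs only with the skew-symmetric part of $T_{ij}$. Hence
$$
\operatorname{tr}(Y_i^TK^*_{ij}Y_j)\le\sin\alpha\,\big(\|T_{ij}\|_F^2-\operatorname{tr}T_{ij}^2\big)^{1/2}.
$$
Apply Cauchy–Schwarz and Lemma S.1 for the uniform distribution on $Q_1,\dots,Q_n$. The sum of these terms over $i,j$ is then at most $n^2v\sin\alpha/\sqrt2$.

Also $\sum_E\|Y_i-Y_j\|_F^2=n^2v$. Since $S$ annihilates constants, (2)–(4) give
$$
F(R)-F(R^*)\ge n^2v\big(\cos\alpha-\sin\alpha/\sqrt2\big)=0 .
$$

*Proof of part 3.* We may assume that $\arctan(4/\pi)<\alpha\le\arctan\sqrt2$. Choose $\lfloor n/2\rfloor$ antipodal pairs of unit vectors $x_i\in\mathbb R^3$, on distinct lines, whose empirical distribution converges to $\nu_0$ as $n\to\infty$. If $n$ is odd, add $x_n=0$. Define
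$$
K_{ij}=\frac{x_ix_j^T-x_jx_i^T}{|x_i\times x_j|},
$$
with $K_{ij}=0$ on the $O(n)$ pairs where the denominator vanishes. Antipodal points cancel in $\sum_jK_{ij}$, so $K$ is a unit 3-circulation. Moreover $x_i^TK_{ij}x_j=|x_i\times x_j|$.

Consider the instance (6). Its stationary point $R^*$ has residuals at most $\alpha$, so it is globally optimal by part 2. Whenever $K_{ij}\ne0$, the matrix $H_{ij}$ acts as $\cos\alpha$ on the span of $x_i$ and $x_j$. Hence (3) gives
$$
x^TSx=\cos\alpha\,\mathcal D(x)-\sin\alpha\sum_{i,j}|x_i\times x_j|+O(n)=n^2\Big(\cos\alpha-\frac\pi4\sin\alpha+o(1)\Big).
$$
This is negative for large $n$. By Lemma 3.2 the global minimizer $R^*$ is not certified, so the duality gap is positive. ∎
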